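\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}

\begin{document}

\title{Absolute Regularity of S$\alpha$S Moving Averages\\ via Symmetric Covariations}
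\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which discrete-time moving averages of i.i.d.\ symmetric $\alpha$-stable noise, $0<\alpha<2$, are absolutely regular ($\beta$-mixing). For every nonzero kernel in $\ell^\alpha(\Z)$, with no causality or invertibility assumption, this happens if and only if the transfer function is a polynomial times a zero-free function of the Besov class $B^{1/\alpha}_{2,\alpha}$. This is the stable counterpart, for moving averages, of the Ibragimov--Solev theorem on Gaussian sequences. The proof of necessity uses a symmetric covariation to show that a strongly mixing moving average determines its noise up to finitely many parameters. For causal kernels with $a_0>a_1\ge a_2\ge\dots\ge0$, the criterion is the convergence of a series of symmetric covariations. If in addition $a_j\asymp j^{-\gamma}$, then strong mixing and absolute regularity both hold exactly when $\gamma>1/2+1/\alpha$.
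\end{abstract}

\section{Background and Motivation}
\label{sec:intro}

Symmetric $\alpha$-stable (S$\alpha$S) distributions take the place of Gaussian ones when data have heavy tails. Throughout this paper $\alpha\in(0,2)$, so that variances are infinite. Much work has gone into finding substitutes for the covariance, and into deciding how much of the Gaussian theory they can carry. These substitutes include the covariation \cite{CM}, the codifference \cite{ST}, the spectral covariances \cite{DaP}, and the following family of Ding and Peng \cite{DP}.

\begin{definition}
Let $(X_1,X_2)$ be an S$\alpha$S random vector with spectral measure $\bm\varGamma$ on the unit circle $S_2$, that is, $\E e^{i(\theta_1X_1+\theta_2X_2)}=\exp(-\int_{S_2}|\theta_1s_1+\theta_2s_2|^\alpha\bm\varGamma(\mathrm d\bm s))$. For $\varkappa\ge0$ and $m\in\{0,1\}$, its symmetric covariation is
$$
[X_1,X_2]_{\alpha,\varkappa,m}=\int_{S_2}\min\{|s_1|,|s_2|\}^{\varkappa}\max\{|s_1|,|s_2|\}^{\alpha-\varkappa}\,\mathrm{sign}^m(s_1s_2)\,\bm\varGamma(\mathrm d\bm s).
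$$
\end{definition}

We use the member $\varkappa=\alpha$, $m=0$. It vanishes exactly when $X_1$ and $X_2$ are independent \cite[Sect.~5]{DP}. In time series analysis, however, one needs more than independence of two variables. One needs the whole past to be nearly independent of the whole distant future. We study this property for the basic stable time series model.

\begin{definition}
Let $\eps=(\eps_k)_{k\in\Z}$ be i.i.d.\ with $\E e^{i\theta\eps_k}=e^{-|\theta|^\alpha}$, and let $a\in\ell^\alpha(\Z)$ be real and not identically zero. The S$\alpha$S moving average with kernel $a$ is
\begin{equation}
\label{eq:MA}
X_t=(a*\eps)_t=\sum_{k\in\Z}a_{t-k}\eps_k,\qquad t\in\Z.
\end{equation}
Its transfer function is $a(z)=\sum_ja_jz^j\in L^2(\T)$, where $\T=\{z\in\mathbb C:|z|=1\}$.
\end{definition}

The condition $a\in\ell^\alpha$ is necessary and sufficient for the series (\ref{eq:MA}) to converge. We write $\tv(U,V)=\sup_E|\Pp(U\in E)-\Pp(V\in E)|$.

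\begin{definition}
Let $X$ be a stationary sequence and $X'$ an independent copy. For $n\ge1$, set
$$
\beta_X(n)=\tv\Big(\big((X_t)_{t\le0},(X_t)_{t\ge n}\big),\big((X_t)_{t\le0},(X'_t)_{t\ge n}\big)\Big),
$$
and let $\alpha_X(n)$ be the supremum of $|\Pp(A\cap B)-\Pp(A)\Pp(B)|$ over $A\in\sigma(X_t:t\le0)$ and $B\in\sigma(X_t:t\ge n)$. The sequence is absolutely regular if $\beta_X(n)\to0$, and strongly mixing if $\alpha_X(n)\to0$.
\end{definition}

Clearly $\alpha_X(n)\le\beta_X(n)$. These two conditions are the standing hypotheses of a large part of the limit theory for dependent data \cite{Bradley,Doukhan}.

For Gaussian sequences the covariance settles both of them. Strong mixing was characterized by Kolmogorov and Rozanov \cite{KR} and by Helson and Sarason \cite{HSa}. Ibragimov and Solev \cite{IS} (see also \cite[Ch.~IV]{IR}) proved that absolute regularity holds if and only if the spectral density has the form
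\begin{equation}
\label{eq:gauss}
|P|^2e^{g},\qquad\mbox{$P$ a polynomial},\qquad \sum_{j\in\Z}|j|\,|g_j|^2<+\infty,
\end{equation}
where the $g_j$ are the Fourier coefficients of $g$. Peller and Khrushchev \cite{PK} later explained such results through Hankel operators and Besov classes. Our question is the following: what replaces (\ref{eq:gauss}) for the process (\ref{eq:MA})?

For stationary S$\alpha$S sequences, mixing in the sense of ergodic theory is well understood \cite{Gross}, but it is a much weaker property, and every moving average has it. The maximal correlation of two stable variables was computed by Chang and Chen \cite{CC}. Bartkiewicz et al.\ \cite[Sect.~4.5]{BJMW} pointed out the lack of a criterion for strong mixing of stationary S$\alpha$S sequences. Sufficient conditions for linear processes were given by Gorodetskii \cite{Gor}, Withers \cite{Withers}, and Pham and Tran \cite{PT}; see also \cite{Doukhan}. For a causal invertible kernel of order $j^{-\gamma}$ and S$\alpha$S noise, the conditions of \cite{Gor} and \cite{PT} require $\gamma>1+2/\alpha$ and $\gamma>2+1/\alpha$, respectively. To our knowledge, no necessary and sufficient condition has been published for any $\alpha<2$.

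We give such a condition for absolute regularity. Let $\cB_\alpha$ be the class of functions $b(z)=\sum_jb_jz^j$ with real coefficients such that
\begin{equation}
\label{eq:B}
\sum_{m=0}^{+\infty}\Big(\sum_{|j|\ge m}b_j^2\Big)^{\alpha/2}<+\infty .
\end{equation}
This condition defines the Besov class $B^{1/\alpha}_{2,\alpha}(\T)$, whose members are continuous. Theorem \ref{thm:main} states that \emph{the process (\ref{eq:MA}) is absolutely regular if and only if $a=Pb$, where $P$ is a real polynomial and $b\in\cB_\alpha$ has no zero on $\T$}. No further assumption is made on the kernel. At $\alpha=2$, (\ref{eq:B}) becomes the summability condition in (\ref{eq:gauss}).

For causal kernels with $a_0>a_1\ge a_2\ge\dots\ge0$, the criterion reads
$$
\sum_{t=1}^{+\infty}t^{\alpha/2-1}[X_0,X_t]_{\alpha,\alpha,0}<+\infty .
$$
For these kernels we also prove that strong mixing forces $[X_0,X_t]_{\alpha,\alpha,0}=o(t^{-\alpha/2})$. When they are of order $j^{-\gamma}$, the exact condition for either kind of mixing is therefore $\gamma>1/2+1/\alpha$.

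The main difficulty is necessity. It is proved in three stages. First, symmetric covariations show that the past and the future together determine the noise up to finitely many parameters. Second, if the past and the future are nearly independent, one of them can be translated without the other, and this yields the factor $P$. Third, a very large jump can be hidden at a random place in the remote past. Near independence lets us delete its effect on the future, and we construct a test which detects the deletion unless (\ref{eq:B}) holds.

The paper is arranged as follows. Sect.~\ref{sec:noise} contains three results on perturbations of the noise. In Sect.~\ref{sec:cov} we bound symmetric covariations by mixing coefficients and recover the noise. The criterion is proved in Sect.~\ref{sec:main}. Sect.~\ref{sec:strong} treats monotone kernels and strong mixing, and Sect.~\ref{sec:conclusion} lists the questions that remain. The technical lemmas are proved in the Appendix.

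\section{Perturbations of an Independent S\texorpdfstring{$\alpha$}{a}S Sequence}
\label{sec:noise}

We identify a sequence in $\ell^2(\Z)$ with its Fourier series on $\T$, which carries the normalized Lebesgue measure. The unit sequence $e_k$ then corresponds to $z^k$. For $y\in\R^\Z$, we let $(a*y)_t=\lim_N\sum_{|k|\le N}a_{t-k}y_k$, with the value $0$ if there is no finite limit. The restriction of $y$ to $I\subset\Z$ is denoted by $y_I$. The letter $C$ stands for a finite constant that may change from line to line.

The density $p$ of $\eps_0$ is smooth, even and positive, and (see \cite{Zol})
\begin{equation}
\label{eq:density}
p(x)\asymp(1+|x|)^{-1-\alpha},\qquad |p^{(i)}(x)|\le C(1+|x|)^{-1-\alpha-i},\quad i=1,2.
\end{equation}
Hence, for $H=-\log p$, the functions $H'$, $xH'(x)$ and $H''$ are bounded. The relative entropy of $\eps_0+x$ with respect to $\eps_0$ is $\E[H(\eps_0+x)-H(\eps_0)]\le Cx^2$. Pinsker's inequality and Kakutani's theorem \cite{Kak} give the following classical fact (cf.\ Shepp \cite{Shepp}):
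\begin{equation}
\label{eq:shepp}
\mbox{for $c\in\ell^2$, the laws of $\eps+c$ and $\eps$ are equivalent, and }\tv(\eps+c,\eps)\le C\|c\|_2 .
\end{equation}

The three lemmas below are proved in the Appendix. The first replaces the deterministic translation in (\ref{eq:shepp}) by a linear perturbation. It is the source of the mixed norm in (\ref{eq:B}).

\begin{lem}[Linear perturbations]
\label{lem:linear}
Let $v_k\in\ell^2$, $k\in\Z$, satisfy $\Lambda=\sum_k\|v_k\|_2^\alpha<+\infty$, and let $\eps^*$ be an independent copy of $\eps$. Then $\sum_k(\eps_k^*-\eps_k)v_k$ converges a.s.\ in $\ell^2$, and
$$
\tv\Big(\eps+\sum_k(\eps_k^*-\eps_k)v_k,\ \eps\Big)\le C\Lambda^{1/2},
$$
where $C$ depends only on $\alpha$.
\end{lem}

The second lemma says that one large jump is hard to notice if the noise is expected to contain many similar ones. Its proof is the second moment computation familiar from signal detection \cite{Ingster}.

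\begin{lem}[Hidden jump]
\label{lem:jump}
Let $K\subset\Z$ be finite and nonempty, let $L_m\ge1$ for $m\in K$, and put $S=\sum_{m\in K}L_m^{-\alpha}$. Independently of $\eps$, choose $\kappa\in K$ with $\Pp(\kappa=m)=L_m^{-\alpha}/S$, and then choose $r$ uniformly in $[L_\kappa,2L_\kappa]$. Let $Z=re_{-\kappa}$. For every Borel set $E\subset\R^\Z$,
$$
|\Pp(\eps+Z\in E)-\Pp(\eps\in E)|\le\big(C_0\,\Pp(\eps\in E)/S\big)^{1/2},
$$
where $C_0$ depends only on $\alpha$.
\end{lem}

The third lemma is a converse to (\ref{eq:shepp}) which is uniform over a finite-dimensional space of translations. Its proof uses a monotone score function, as in robust regression \cite{Huber}.

\begin{lem}[Separation]
\label{lem:test}
For every $d\ge1$ and $\delta\in(0,1)$ there is $R=R(d,\delta)\in(0,+\infty)$ with the following property. If $I\subset\Z$ is finite and $\cG\subset\R^I$ is a subspace of dimension at most $d$, then there is a compact set $A\subset\R^I$ such that $\Pp(\eps_I\in A)\ge1-\delta$ and
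$$
y,y'\in A,\quad y-y'\in\cG\quad\Longrightarrow\quad\|y-y'\|_2\le R .
$$
\end{lem}

\section{Symmetric Covariations of the Past and the Future}
\label{sec:cov}

We identify $F\in\ell^\alpha$ with the random variable $\sum_kF_k\eps_k$. Its scale parameter is $\|F\|_\alpha=(\sum_k|F_k|^\alpha)^{1/\alpha}$, so convergence in $\ell^\alpha$ is convergence in probability. A pair $(F,G)$ of such variables has a discrete spectral measure, and
\begin{equation}
\label{eq:min}
[F,G]_{\alpha,\alpha,0}=\sum_{k\in\Z}\min\{|F_k|,|G_k|\}^\alpha .
\end{equation}
There is no cancellation in this sum. A small symmetric covariation thus means that $F$ and $G$ use nearly disjoint parts of the noise, which has no analogue for the covariance.

From now on $X$ is the moving average (\ref{eq:MA}), and ``span'' refers to finite linear combinations.

\begin{lem}
\label{lem:cov}
If $F\in\mathrm{span}\{X_t:t\le0\}$ and $G\in\mathrm{span}\{X_t:t\ge n\}$, then
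$$
[F,G]_{\alpha,\alpha,0}\le\frac{4e^2}{2-2^{\alpha/2}}\,\alpha_X(n)\max\{\|F\|_\alpha^\alpha,\|G\|_\alpha^\alpha\}.
$$
\end{lem}
\begin{proof}
By homogeneity we may assume that the maximum is $1$. Using the concavity of $s\mapsto s^{\alpha/2}$ twice, we have for real $x,y$,
\begin{align*}
|x|^\alpha+|y|^\alpha-\tfrac12\big(|x+y|^\alpha+|x-y|^\alpha\big)&\ge|x|^\alpha+|y|^\alpha-(x^2+y^2)^{\alpha/2}\\
&\ge(2-2^{\alpha/2})\min\{|x|,|y|\}^\alpha .
\end{align*}
Together with the convexity of the exponential and (\ref{eq:min}), this gives
\begin{align*}
\mathrm{Cov}(\cos F,\cos G)&=\tfrac12\big(e^{-\|F+G\|_\alpha^\alpha}+e^{-\|F-G\|_\alpha^\alpha}\big)-e^{-\|F\|_\alpha^\alpha-\|G\|_\alpha^\alpha}\\
&\ge e^{-2}(2-2^{\alpha/2})[F,G]_{\alpha,\alpha,0}.
\end{align*}
The covariance is at most $4\alpha_X(n)$, by the standard inequality for bounded variables \cite{Doukhan}.
\end{proof}

\begin{cor}[Localization]
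\label{cor:local}
If $X$ is strongly mixing, there is $n_0$ such that for all $N\ge1$ and all $F\in\mathrm{span}\{X_t:|t|\le N\}$,
$$
\sum_{|k|\ge N+n_0}|F_k|^\alpha\le\sum_{|k|<N+n_0}|F_k|^\alpha .
$$
\end{cor}
\begin{proof}
Rescaling $a$ changes nothing, and shifting $a$ only changes $n_0$. So we may assume $\|a\|_\alpha=1$ and $a_0\ne0$. Let $F\in\mathrm{span}\{X_t:t\le0\}$ with $\|F\|_\alpha=1$, and let $n'\ge n$. Put $G=\sum_{t=n}^{n'}\sigma_tF_tX_t$, where the $\sigma_t$ are independent uniform signs. Then $G_k=\sum_t\sigma_tF_ta_{t-k}$, and averaging over the signs gives
$$
\E_\sigma\|G\|_\alpha^\alpha\le\sum_k\Big(\sum_tF_t^2a_{t-k}^2\Big)^{\alpha/2}\le\sum_{k,t}|F_t|^\alpha|a_{t-k}|^\alpha=1 .
$$
For $n\le k\le n'$, whatever the other signs are, at least one value of $\sigma_k$ gives $|G_k|\ge|a_0F_k|$. By (\ref{eq:min}) and Lemma \ref{lem:cov},
$$
\frac{|a_0|^\alpha}{2}\sum_{k=n}^{n'}|F_k|^\alpha\le\E_\sigma[F,G]_{\alpha,\alpha,0}\le C\alpha_X(n)\big(1+\E_\sigma\|G\|_\alpha^\alpha\big)\le2C\alpha_X(n).
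$$
Hence, for large $n_0$, we have $\sum_{k\ge n_0}|F_k|^\alpha\le\frac14\|F\|_\alpha^\alpha$ on $\mathrm{span}\{X_t:t\le0\}$. In the same way $\sum_{k\le-n_0}|F_k|^\alpha\le\frac14\|F\|_\alpha^\alpha$ on $\mathrm{span}\{X_t:t\ge0\}$. Shifting these two bounds by $N$ and $-N$ proves the claim.
\end{proof}

We can now show that mixing implies a form of invertibility. Write
$$
\cO=\cO_n=\{t\in\Z:t\le0\mbox{ or }t\ge n\}.
$$

\begin{thm}[Recovery of the noise]
\label{thm:recover}
Let $X$ be strongly mixing and let $n\ge1$. There exist a finite set $J\subset\Z$ and bounded sequences $f^i$, $i\in J$, with $f^i_j=\one_{\{i=j\}}$ for $j\in J$ and $a*f^i=0$ on $\cO$, such that the following holds. If
$$
\Theta y=y-\sum_{i\in J}y_if^i,\qquad y\in\R^\Z,
$$
then $\Theta\eps$ is a.s.\ equal to a Borel function of $X_\cO$, and $X_\cO=(a*\Theta\eps)_\cO$ a.s.
\end{thm}
\begin{proof}
Let $M$ be the set of those $F\in\ell^\alpha$ that are measurable with respect to the completion of $\sigma(X_\cO)$. It is a closed subspace of $\ell^\alpha$. We claim that every space $\mathcal V$ of finitely supported sequences with $\dim\mathcal V=2n_0+n$ contains a nonzero element of $M$.

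The variables $X_t$ are linearly independent, since a nonzero trigonometric polynomial vanishes at only finitely many points. For $N\ge n$, the space $M_N=\mathrm{span}\{X_t:t\in\cO,\ |t|\le N\}$ therefore has dimension $2N+2-n$. By Corollary \ref{cor:local}, restriction to $I_N=\{k:|k|<N+n_0\}$ is one-to-one on $M_N$. Its image has codimension less than $2n_0+n$ in $\R^{I_N}$, and so meets $\mathcal V\setminus\{0\}$ when $N$ is large. We obtain
$$
F^N=V^N+E^N\in M_N,\qquad V^N\in\mathcal V,\quad\|V^N\|_\alpha=1,\quad\|E^N\|_\alpha\le1,\quad E^N=0\mbox{ on }I_N .
$$
Along a subsequence, $V^N\to V\in\mathcal V\setminus\{0\}$ and $\|E^N\|_\alpha^\alpha\to s\in[0,1]$.

If $Y$ is a bounded function of finitely many $\eps_k$, then $E^N$ is independent of $(Y,V^N)$ for large $N$. Hence, for $\lambda\in\R$,
$$
\E\big[Ye^{i\lambda F^N}\big]\longrightarrow e^{-|\lambda|^\alpha s}\,\E\big[Ye^{i\lambda V}\big].
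$$
Thus $e^{i\lambda F^N}\to e^{-|\lambda|^\alpha s}e^{i\lambda V}$ weakly in $L^2(\sigma(\eps))$. The subspace $L^2(\sigma(X_\cO))$ is weakly closed, so it contains $e^{i\lambda V}$ for every $\lambda$. It follows that $V\in M$, as claimed.

The finitely supported sequences therefore have a finite-dimensional image in the Hausdorff quotient $\ell^\alpha/M$. This image is dense and closed, so it is the whole quotient. Choose $J$ such that the images of $e_i$, $i\in J$, form a basis. The corresponding coordinates are continuous linear functionals on $\ell^\alpha$. They have the form $F\mapsto\sum_kF_kf^i_k$, where $f^i$ is bounded and $f^i_j=\one_{\{i=j\}}$ on $J$.

These functionals vanish on $X_t$ for $t\in\cO$. This means $a*f^i=0$ on $\cO$, and it gives $X_\cO=(a*\Theta\eps)_\cO$. Finally, $e_k-\sum_if^i_ke_i\in M$ for every $k$, and this element is the variable $(\Theta\eps)_k$.
\end{proof}

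\section{Characterization of Absolute Regularity}
\label{sec:main}

In this section we answer the question of Sect.~\ref{sec:intro}. After collecting some facts of harmonic analysis, we derive two consequences of absolute regularity. The criterion then follows as Theorem \ref{thm:main}.

\subsection{Weighted Fourier Series}

Let $\Pi_{>m}$ and $\Pi_{\le m}$ keep the terms of a Fourier series with exponents $>m$ and $\le m$, respectively. A Helson--Szeg\H o weight is a function $w=e^{u+\tilde v}$ on $\T$, where $u,v$ are real and bounded, $\|v\|_\infty<\pi/2$, and $\tilde v$ is the conjugate function. We use the following classical results; see also \cite[Sect.~7]{Bradley}.

\begin{lem}[Helson and Szeg\H o \cite{HSz}; Helson and Sarason \cite{HSa}]
\label{lem:HS}
\leavevmode
\begin{description}
\item[(i)] If $w$ is a Helson--Szeg\H o weight, then $w$ and $1/w$ are integrable, and the operators $\Pi_{>m}$, $m\in\Z$, are uniformly bounded on $L^2(1/w)$.
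\item[(ii)] Let $W\ge0$ be integrable and not a.e.\ zero. If for some $n\ge1$ the spans of $\{z^t:t\le0\}$ and $\{z^t:t\ge n\}$ are at a positive angle in $L^2(W)$, then $W=|P|^2w$, where $w$ is a Helson--Szeg\H o weight and $P$ is a monic polynomial with all its zeros on $\T$.
\end{description}
\end{lem}

If $b\in\cB_\alpha$, the terms of (\ref{eq:B}) decrease, so $(\sum_{|j|\ge m}b_j^2)^{1/2}\le Cm^{-1/\alpha}$. By H\"older's inequality,
$$
\sum_{m\le|j|<2m}|b_j|\le Cm^{1/2-1/\alpha},\qquad\sum_{m\le|j|<2m}|b_j|^\alpha\le Cm^{-\alpha/2}.
$$
Thus $\cB_\alpha\subset\ell^1\cap\ell^\alpha$, and the functions in $\cB_\alpha$ are H\"older continuous. The next lemma, proved in the Appendix, recognizes the zero-free elements of $\cB_\alpha$ from the relative errors of their Fourier sums.

\begin{lem}
\label{lem:besov}
Let $b\in L^2(\T)$ have real coefficients, with $b\ne0$ a.e. If
$$
\sum_{m=0}^{+\infty}\Big(\Big\|\frac{\Pi_{>m}b}{b}\Big\|_2^\alpha+\Big\|\frac{\Pi_{\le-m}b}{b}\Big\|_2^\alpha\Big)<+\infty,
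$$
then $b\in\cB_\alpha$ and $b$ has no zero on $\T$.
\end{lem}

\subsection{Translating One Half of the Process}

In this subsection $X$ is absolutely regular, and $n$ is so large that $\beta_X(n)\le1/8$. Let $J$, $f^i$ and $\Theta$ be given by Theorem \ref{thm:recover}, and let $\cF=\mathrm{span}\{f^i:i\in J\}$. Then $\Theta$ is a projection with kernel $\cF$. Let $\mu$ be the law of $X_\cO$. We record three facts.

First, Theorem \ref{thm:recover} provides a Borel map $D:\R^\cO\to\Theta(\R^\Z)$, one-to-one on a set of full $\mu$-measure, with $D(X_\cO)=\Theta\eps$ a.s. By (\ref{eq:shepp}), for every $c\in\ell^2$ the law of $(X+a*c)_\cO$ is equivalent to $\mu$, and
\begin{equation}
\label{eq:equiv}
D\big((X+a*c)_\cO\big)=\Theta(\eps+c)\quad\mbox{a.s.}
\end{equation}

Second, let $Z$ be a finitely supported random sequence, independent of $\eps$. Let $h\in\R^\cO$ be equal to $a*Z$ on one of the two half-lines of $\cO$, and to $0$ on the other. If the two halves of $X_\cO$ were independent, adding $h$ would move its law by at most $\tv(\eps+Z,\eps)$. Replacing $\mu$ by the product of its two marginals costs at most $\beta_X(n)$, both before and after adding $h$. Hence
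\begin{equation}
\label{eq:half}
\tv(\eps+Z,\eps)\le\tfrac18\quad\Longrightarrow\quad\tv(X_\cO+h,X_\cO)\le\tfrac38 .
\end{equation}

Third, if $\phi\in\R^\Z$ and finite sets $I\supset J$ increase to $I_\infty$, then
\begin{equation}
\label{eq:exhaust}
\inf_{f\in\cF}\|(\phi-f)_I\|_2\ \uparrow\ \inf_{f\in\cF}\|(\phi-f)_{I_\infty}\|_2,
\end{equation}
and the last infimum is attained if it is finite. Indeed, $f\in\cF$ is determined by $f_J$. So if the left-hand side stays bounded, the minimizers have a convergent subsequence.

\begin{prop}[Factorization]
\label{prop:factor}
If $X$ is absolutely regular, then $a=Pb$, where $P$ is a real monic polynomial with all its zeros on $\T$, and $|b|^2$ is a Helson--Szeg\H o weight.
\end{prop}
\begin{proof}
By (\ref{eq:shepp}), there is $\eta>0$ such that $\tv(\eps+c,\eps)\le1/8$ whenever $\|c\|_2\le\eta$. Fix a finitely supported $c$ with $\|c\|_2\le\eta$, and let $h_t=(a*c)_t\one_{\{t\ge n\}}$ for $t\in\cO$. Let $R=R(|J|+1,1/8)$ be given by Lemma \ref{lem:test}. We first show that
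\begin{equation}
\label{eq:lift}
h=(a*\psi)_\cO\quad\mbox{for some $\psi\in\ell^2$ with }\|\psi\|_2\le R .
\end{equation}

Consider the countable group of finitely supported rational sequences $c'$. The law of $\eps$ is quasi-invariant under translation by this group, and it is ergodic by Kolmogorov's zero-one law. Hence $\mu$ and the law $\mu_h$ of $X_\cO+h$ are quasi-invariant and ergodic under the translations by $(a*c')_\cO$. Two such measures are either singular or equivalent. By (\ref{eq:half}) they are equivalent.

The identity $D(x+(a*c')_\cO)=D(x)+\Theta c'$ holds $\mu$-a.e.\ by (\ref{eq:equiv}), and therefore also $\mu_h$-a.e. It follows that $x\mapsto D(x+h)-D(x)$ is invariant under the group. So it is $\mu$-a.e.\ equal to a constant sequence $\phi=\Theta\phi$. Thus $D(X_\cO+h)=\Theta(\eps+\phi)$ a.s., and (\ref{eq:half}) yields
$$
\tv\big(\Theta(\eps+\phi),\Theta\eps\big)\le\tfrac38 .
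$$

For a finite $I\supset J$, let $A$ be given by Lemma \ref{lem:test} with $\cG=(\cF+\R\phi)_I$ and $\delta=1/8$. Whether $y_I\in A+\cF_I$ depends only on $\Theta y$. Consequently $\Pp((\eps+\phi)_I\in A+\cF_I)\ge1/2$, and this event meets the event $\{\eps_I\in A\}$. By the property of $A$, we have $\|(\phi-f)_I\|_2\le R$ for some $f\in\cF$.

By (\ref{eq:exhaust}), there is $\psi\in\phi+\cF$ with $\|\psi\|_2\le R$. Then
$$
D(X_\cO+h)=\Theta(\eps+\psi)=D\big((X+a*\psi)_\cO\big)\quad\mbox{a.s.}
$$
Both arguments of $D$ have laws equivalent to $\mu$, so they lie a.s.\ in the set where $D$ is one-to-one. This proves (\ref{eq:lift}).

Now let $F=\sum_{t\le0}\theta_tX_t$ and $G=\sum_{t\ge n}\theta_tX_t$ be finite sums. With the inner product of $\ell^2$, (\ref{eq:lift}) gives
$$
\langle G,c\rangle=\sum_{t\in\cO}\theta_th_t=\langle F+G,\psi\rangle\le R\|F+G\|_2 .
$$
Taking the supremum over $c$, we obtain $\eta\|G\|_2\le R\|F+G\|_2$. Since $\|\sum\theta_tX_t\|_2$ is the norm of $\sum\theta_tz^t$ in $L^2(|a|^2)$, Lemma \ref{lem:HS}(ii) applies and gives $|a|^2=|P|^2w$.

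It remains to see that $P$ is real. As $|a(\bar z)|=|a(z)|$, the function $|P(\bar z)/P(z)|=(w(z)/w(\bar z))^{1/2}$ is integrable, by the Cauchy--Schwarz inequality. So the zeros of $P$ are invariant under conjugation, with multiplicities. We take $b=a/P$.
\end{proof}

The preceding proposition uses only small translations. The heavy tails enter in the next one.

\begin{prop}[Summability]
\label{prop:sum}
Let $X$ be absolutely regular, and let $a=Pb$ be any factorization as in Proposition \ref{prop:factor}. Then $\tau_m=\|(\Pi_{>m}b)/b\|_2$ satisfies $\sum_{m\ge0}\tau_m^\alpha<+\infty$.
\end{prop}
\begin{proof}
We work with an $n>\deg P$ such that $\beta_X(n)\le1/8$, and with the corresponding $J$, $\cF$, $\Theta$ and $D$. The number $\tau_m$ is the norm of $\Pi_{>m}b$ in $L^2(|b|^{-2})$. By Lemma \ref{lem:HS}(i) and the density of trigonometric polynomials, it is finite and tends to $0$.

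Put $\phi_m=z^{-m}(\Pi_{>m}b)/b$, so that $\|\phi_m\|_2=\tau_m$. The function $a\phi_m=Pz^{-m}\Pi_{>m}b$ has only positive exponents. The function $a(z^{-m}-\phi_m)=Pz^{-m}\Pi_{\le m}b$ has only exponents less than $n$. Therefore
\begin{equation}
\label{eq:cut}
\big(a*(e_{-m}-\phi_m)\big)_t=(a*e_{-m})_t\,\one_{\{t\le0\}},\qquad t\in\cO .
\end{equation}
Let $\Delta_m\le\tau_m$ be the $\ell^2$-distance from $\phi_m$ to $\cF+\R e_{-m}$.

\medskip\noindent\emph{Step 1: $\tau_{m+n}\le C\Delta_m$ for large $m$.}
Take $f\in\cF\cap\ell^2$ and $\lambda\in\R$ with $\|\phi_m-f-\lambda e_{-m}\|_2=\Delta_m$. Since $a*f=0$ on $\cO$, the product $af$ is a polynomial with exponents in $\{1,\dots,n-1\}$. The quotient $af/P=bf$ is integrable and the zeros of $P$ lie on $\T$, so $bf$ is again such a polynomial.

The function $g=\Pi_{>m}b-z^mbf-\lambda b$ has norm $\Delta_m$ in $L^2(|b|^{-2})$, and
$$
\Pi_{\le m}g=-\lambda\Pi_{\le m}b,\qquad\Pi_{>m+n}g=(1-\lambda)\Pi_{>m+n}b .
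$$
Lemma \ref{lem:HS}(i) gives $|\lambda|(1-\tau_m)\le C\Delta_m$ and $|1-\lambda|\tau_{m+n}\le C\Delta_m$. For large $m$ the first bound implies $|\lambda|\le1/2$, and the second then gives the claim.

It is thus enough to prove $\sum_m\Delta_m^\alpha<+\infty$. Suppose that this sum diverges.

\medskip\noindent\emph{Step 2: hiding a jump.}
Since the $f^i$ are bounded, there is $C_1$ with $\|\Theta y-y\|_\infty\le C_1\|y_J\|_2$ for all $y$. Choose $C_2$ such that the event $B=\{\|\Theta\eps-\eps\|_\infty\le C_2\}$ has probability at least $7/8$. Choose $C_3\ge1$ such that $\Pp(|\eps_0|\ge L/8)\le C_3L^{-\alpha}$ for all $L>0$. Set
$$
S_0=64C_0,\qquad\delta=\frac1{8C_3(S_0+1)},\qquad R=R(|J|+1,\delta),\qquad L_m=\frac{4R}{\Delta_m},
$$
where only the indices with $\Delta_m>0$ are considered. Then $L_m\to+\infty$ and $\sum_mL_m^{-\alpha}=+\infty$. So there is a finite set $K$ of indices with $S_0\le\sum_{m\in K}L_m^{-\alpha}\le S_0+1$ and
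$$
-m\notin J,\qquad L_m\ge\max\{1,8C_2\},\qquad(1+C_1)\tau_m\le\tfrac12\qquad\mbox{for all }m\in K .
$$
Let $Z=re_{-\kappa}$ be as in Lemma \ref{lem:jump}, so that $\tv(\eps+Z,\eps)\le1/8$. Let $\Phi=r(e_{-\kappa}-\phi_\kappa)\in\ell^2$. By (\ref{eq:cut}), we may apply (\ref{eq:half}) with $h=(a*\Phi)_\cO$. Applying $D$ and using (\ref{eq:equiv}) conditionally on $\Phi$, we get
\begin{equation}
\label{eq:close}
\tv\big(\Theta(\eps+\Phi),\Theta\eps\big)\le\tfrac38 .
\end{equation}

\medskip\noindent\emph{Step 3: a test that contradicts (\ref{eq:close}).}
By (\ref{eq:exhaust}), for each $m\in K$ there is a finite set $I_m\supset J$ with $-m\notin I_m$ and
\begin{equation}
\label{eq:far}
\|(\phi_m-f)_{I_m}\|_2\ge\Delta_m/2\qquad\mbox{for all }f\in\cF .
\end{equation}
Let $A_m$ be given by Lemma \ref{lem:test} for $\cG=(\cF+\R\phi_m)_{I_m}$ and the above $\delta$. Define
$$
E=\bigcup_{m\in K}\Big\{y\in\R^\Z:\ |(\Theta y)_{-m}|\ge L_m/4,\ \ y_{I_m}\notin A_m+\cF_{I_m}\Big\}.
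$$
Note that $y\in E$ if and only if $\Theta y\in E$.

If $B$ occurs and $\eps\in E$, then for some $m\in K$ we have both $|\eps_{-m}|\ge L_m/8$ and $\eps_{I_m}\notin A_m$. These two events are independent. Hence
$$
\Pp(\eps\in E)\le\tfrac18+C_3(S_0+1)\delta=\tfrac14 .
$$

Next, condition on $\kappa=m$ and on $r\ge L_m$. With probability at least $3/4$, the event $B$ occurs and $\eps_{I_m}\in A_m$. We show that in this case $\eps+\Phi\in E$. Since $\Theta e_{-m}=e_{-m}$ and $\|\Theta\phi_m\|_\infty\le(1+C_1)\tau_m\le1/2$, we have $(\Theta\Phi)_{-m}\ge r/2$. On $B$ this gives
\begin{equation}
\label{eq:big}
(\Theta(\eps+\Phi))_{-m}\ge\eps_{-m}+L_m/2-C_2\ge\eps_{-m}+3L_m/8 .
\end{equation}
Moreover, if $(\eps-r\phi_m-f)_{I_m}\in A_m$ for some $f\in\cF$, then the property of $A_m$ and (\ref{eq:far}) give
$$
R\ge\|(r\phi_m+f)_{I_m}\|_2\ge r\Delta_m/2\ge2R,
$$
which is impossible. So $(\eps+\Phi)_{I_m}\notin A_m+\cF_{I_m}$. By (\ref{eq:big}), we then have $\eps+\Phi\in E$, except possibly when $\eps_{-m}<-L_m/8$.

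As $L_m\to+\infty$, the set $K$ in Step 2 can be chosen so far out that $\Pp(\eps_{-m}<-L_m/8)\le1/16$ for all $m\in K$. Then $\Pp(\eps+\Phi\in E)\ge11/16$, and
$$
\Pp(\eps+\Phi\in E)-\Pp(\eps\in E)\ge\tfrac7{16}>\tfrac38 .
$$
This contradicts (\ref{eq:close}).
\end{proof}

\subsection{The Criterion}

\begin{thm}
\label{thm:main}
Let $0<\alpha<2$, and let $X$ be the S$\alpha$S moving average with a nonzero kernel $a\in\ell^\alpha(\Z)$. Then $X$ is absolutely regular if and only if
\begin{equation}
\label{eq:criterion}
a=Pb,\qquad\mbox{where $P$ is a real polynomial and $b\in\cB_\alpha$ has no zero on $\T$.}
\end{equation}
In that case, with $C$ depending only on $\alpha$, for all $n\ge1$,
\begin{equation}
\label{eq:rate}
\beta_X(2n+\deg P)\le C\,\|1/b\|_\infty^{\alpha/2}\bigg(\sum_{m\ge n}\Big(\sum_{|j|\ge m}b_j^2\Big)^{\alpha/2}\bigg)^{1/2}.
\end{equation}
\end{thm}
\begin{proof}
Suppose that $X$ is absolutely regular, and write $a=Pb$ as in Proposition \ref{prop:factor}. Proposition \ref{prop:sum} gives $\sum_m\|(\Pi_{>m}b)/b\|_2^\alpha<+\infty$. The reversed process $(X_{-t})$ is also an absolutely regular moving average. Since $P$ is real with all zeros on $\T$, its transfer function is
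$$
a(1/z)=P(z)\cdot\big(\pm z^{-\deg P}b(1/z)\big).
$$
Proposition \ref{prop:sum} for this factorization gives $\sum_m\|(\Pi_{\le-m}b)/b\|_2^\alpha<+\infty$, each term being finite by Lemma \ref{lem:HS}(i). Now (\ref{eq:criterion}) follows from Lemma \ref{lem:besov}.

Conversely, assume (\ref{eq:criterion}) and let $Y=b*\eps$. Each $X_t$ is a linear combination of $Y_{t-\deg P},\dots,Y_t$, so $\beta_X(2n+\deg P)\le\beta_Y(2n)$. Since $1/b$ is bounded, we can define $v_k\in\ell^2$ by
$$
(b*v_k)_t=\begin{cases}b_{t-k}\one_{\{t\ge n\}}&\mbox{if }k\le0,\\ b_{t-k}\one_{\{t\le-n\}}&\mbox{if }k>0,\end{cases}
\qquad\mbox{and then}\qquad
\|v_k\|_2\le\|1/b\|_\infty\Big(\sum_{|j|\ge n+|k|}b_j^2\Big)^{1/2}.
$$
Let $\tilde\eps=\eps+\sum_k(\eps_k^*-\eps_k)v_k$ as in Lemma \ref{lem:linear}. The series converges in $\ell^2$, so it may be convolved with $b$ term by term:
$$
(b*\tilde\eps)_t=\begin{cases}\sum_{k\le0}b_{t-k}\eps_k+\sum_{k>0}b_{t-k}\eps_k^*&\mbox{if }t\le-n,\\[2pt]
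\sum_{k\le0}b_{t-k}\eps_k^*+\sum_{k>0}b_{t-k}\eps_k&\mbox{if }t\ge n.\end{cases}
$$
These two families are independent, and they have the laws of $(Y_t)_{t\le-n}$ and $(Y_t)_{t\ge n}$. Hence $\beta_Y(2n)\le\tv(\tilde\eps,\eps)$, and Lemma \ref{lem:linear} gives (\ref{eq:rate}).
\end{proof}

\begin{remark}[On the phase]
The Gaussian condition (\ref{eq:gauss}) involves only $|a|$, whereas (\ref{eq:criterion}) also restricts the phase of $a$. For example, let $g(z)=\sum_{l\ge1}2^{-l}z^{2^{l^2}}$ and $a(z)=\exp(g(z)-g(1/z))$. This kernel lies in the convolution algebra $\ell^{\min\{\alpha,1\}}$, and $|a|=1$ on $\T$. With Gaussian noise it produces an i.i.d.\ sequence. But $a$ is not H\"older continuous, so with S$\alpha$S noise the process is not absolutely regular.
\end{remark}

\begin{remark}[On the zeros]
Under (\ref{eq:criterion}), $a$ is bounded and has finitely many zeros on $\T$, each of integer order. Hence the fractional filter $(1-z)^{-d}$, with $d<1-1/\alpha$ not an integer, never gives an absolutely regular process. On the other hand, every kernel with exponential decay satisfies (\ref{eq:criterion}), since its transfer function is analytic near $\T$.
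\end{remark}

\section{Symmetric Covariations and Strong Mixing}
\label{sec:strong}

We now consider kernels $a\in\ell^\alpha$ such that
\begin{equation}
\label{eq:mono}
a_j=0\ \mbox{ for }j<0,\qquad a_0>a_1\ge a_2\ge\dots\ge0 .
\end{equation}
For these, (\ref{eq:min}) gives $[X_0,X_t]_{\alpha,\alpha,0}=\sum_{j\ge t}a_j^\alpha$ for $t\ge0$. We need some estimates for the inverse filter, which are proved in the Appendix.

\begin{lem}
\label{lem:renewal}
Assume (\ref{eq:mono}) with $a_0=1$, and write $1/a(z)=\sum_{j\ge0}c_jz^j$ as a power series. For $m\ge1$ and $t\ge0$, let $\varphi_m(t)=\sum_{s=0}^tc_{t-s}a_{s+m}$. Then $\varphi_m\in\ell^2$ and $|\varphi_m(t)|\le a_m$. Moreover, there is a nondecreasing sequence $U_N\to+\infty$, with $U_{3N}\le3U_N$ and $U_N\sum_{j<N}a_j\ge N$, such that
$$
a_{N+m}U_N\le\sum_{t=0}^{N-1}\varphi_m(t)\le\sum_{t=0}^{N-1}|\varphi_m(t)|\le2a_mU_N .
$$
\end{lem}

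\begin{thm}
\label{thm:mono}
Let $0<\alpha<2$, and let $X$ be an S$\alpha$S moving average whose kernel satisfies (\ref{eq:mono}).
\begin{description}
\item[(i)] $X$ is absolutely regular if and only if $\sum_{t\ge1}t^{\alpha/2-1}[X_0,X_t]_{\alpha,\alpha,0}<+\infty$.
\item[(ii)] If $X$ is strongly mixing, then $[X_0,X_t]_{\alpha,\alpha,0}=o(t^{-\alpha/2})$ as $t\to+\infty$.
\end{description}
\end{thm}
\begin{proof}
We may assume $a_0=1$.

(i) The series converges if and only if $\sum_jj^{\alpha/2}a_j^\alpha<+\infty$. This in turn is equivalent to $a\in\cB_\alpha$. In one direction we use $\sum_{j\ge m}a_j^2\ge ma_{2m}^2$. In the other we use Cauchy condensation and
$$
\sum_{l\ge0}2^l\Big(\sum_{i\ge l}2^ia_{2^i}^2\Big)^{\alpha/2}\le\sum_{l\ge0}2^l\sum_{i\ge l}2^{i\alpha/2}a_{2^i}^\alpha\le2\sum_{i\ge0}2^{i(1+\alpha/2)}a_{2^i}^\alpha .
$$
If $X$ is absolutely regular, then $a=Pb\in\cB_\alpha$ by Theorem \ref{thm:main}. Conversely, let $a\in\cB_\alpha$. Then $a(1)>0$, and for $z\in\T\setminus\{1\}$ the number
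$$
(1-z)a(z)=\sum_{j\ge1}(a_{j-1}-a_j)(1-z^j)
$$
has positive real part. So (\ref{eq:criterion}) holds with $P=1$.

\medskip
(ii) With the notation of Lemma \ref{lem:renewal}, for $t\ge0$,
\begin{equation}
\label{eq:residual}
\sum_{s=0}^tc_{t-s}X_s=\eps_t+W_t,\qquad W_t=\sum_{m\ge1}\varphi_m(t)\eps_{-m}.
\end{equation}
By dominated convergence, $\|W_t\|_\alpha\to0$. In particular, by stationarity, each $\eps_k$ is measurable with respect to the completion of $\sigma(X_s:s\le k)$. Define
$$
S_N=\frac1{\sqrt N}\sum_{t=0}^{N-1}\sin(\eps_t+W_t),\qquad
M_N=\E[S_N\mid\eps_k,\ k<0]=\frac{e^{-1}}{\sqrt N}\sum_{t=0}^{N-1}\sin W_t .
$$

We first show that $M_N\to0$ in probability. Fix $n$, and let $M_N^{(n)}$ be obtained from $M_N$ by deleting the terms with $m<n$ from each $W_t$. Since $\varphi_m\in\ell^2$, we have $\sum_{t<N}|\varphi_m(t)|=o(\sqrt N)$ for each $m$. Hence $M_N-M_N^{(n)}\to0$ a.s.

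The variable $M_N^{(n)}$ is a function of $(X_s)_{s\le-n}$. By (\ref{eq:residual}), the symmetric variable $S_N$ is a function of $(X_s)_{s\ge0}$. So $|\E[\sin(\lambda S_N)\sin(\lambda M_N^{(n)})]|\le4\alpha_X(n)$ for every $\lambda\in\R$. Letting $N\to+\infty$ and then $n\to+\infty$, we get
$$
\E[\sin(\lambda S_N)\sin(\lambda M_N)]\longrightarrow0 .
$$
Given $(\eps_k)_{k<0}$, the difference $S_N-M_N$ is a normalized sum of independent, centered and uniformly bounded variables. Its conditional variance tends in probability to $\sigma^2=\mathrm{Var}(\sin\eps_0)$. So its conditional characteristic function tends in probability to $e^{-\lambda^2\sigma^2/2}$, and
$$
\E[\sin(\lambda S_N)\sin(\lambda M_N)]=e^{-\lambda^2\sigma^2/2}\,\E\sin^2(\lambda M_N)+o(1).
$$
Therefore $\E\cos(2\lambda M_N)\to1$ for all $\lambda$, which means that $M_N\to0$ in probability.

Now apply Lemma \ref{lem:jump} with $K=\{N,\dots,2N-1\}$ and $L_m=N^{1/\alpha}$, so that $S=1$. It shows that $M_N$, evaluated at $\eps+Z$ in place of $\eps$, still tends to $0$ in probability. Writing $g_t=r\varphi_\kappa(t)$, we conclude that
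\begin{equation}
\label{eq:diff}
\frac1{\sqrt N}\sum_{t=0}^{N-1}\big(\sin(W_t+g_t)-\sin W_t\big)\longrightarrow0\quad\mbox{in probability}.
\end{equation}
Put $\delta_N=N^{1/\alpha-1/2}a_NU_N$. By Lemma \ref{lem:renewal},
$$
\frac1{\sqrt N}\sum_{t=0}^{N-1}g_t\ge\frac{\delta_{3N}}{C},\qquad
\frac1{\sqrt N}\sum_{t=0}^{N-1}|g_t|\le4\delta_N,\qquad
|g_t|\le2N^{1/\alpha}a_N .
$$
The last bound tends to $0$, because $(a_j^\alpha)$ is monotone and summable.

We have $|\sin(w+g)-\sin w-g|\le|g|(\min\{2,|w|\}+|g|)$, and $(g_t)$ is independent of $(W_t)$. For any fixed $t_0$, the left-hand side of (\ref{eq:diff}) therefore differs from $N^{-1/2}\sum_{t<N}g_t$, in $L^1(\Pp)$, by at most
$$
4\delta_N\Big(\frac{t_0}{U_N}+\sup_{t\ge t_0}\E\min\{2,|W_t|\}+2N^{1/\alpha}a_N\Big).
$$
Since $t_0$ is arbitrary, the difference is $o(\delta_N)$. Hence $\delta_{3N}\le o(1)+o(\delta_N)$. This recursion gives $\delta_{3^l}\to0$. As $\delta_N\le C\delta_{3^l}$ for $3^l\le N<3^{l+1}$, it follows that $\delta_N\to0$.

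Let $A_N=\sum_{j<N}a_j$. From $U_NA_N\ge N$ we obtain $a_N/A_N=o(N^{-1/2-1/\alpha})$. This is summable, so $A_N=\prod_{j=1}^{N-1}(1+a_j/A_j)$ is bounded. Thus $a_N=o(N^{-1/2-1/\alpha})$, and $\sum_{j\ge t}a_j^\alpha=o(t^{-\alpha/2})$.
\end{proof}

\begin{cor}[Sharp threshold]
Let $0<\alpha<2$, assume (\ref{eq:mono}), and suppose that $a_j\asymp j^{-\gamma}$ as $j\to+\infty$, where $\gamma>1/\alpha$. Then
$$
X\mbox{ is strongly mixing}\iff X\mbox{ is absolutely regular}\iff\gamma>\frac12+\frac1\alpha .
$$
\end{cor}
\begin{proof}
Here $[X_0,X_t]_{\alpha,\alpha,0}\asymp t^{1-\alpha\gamma}$. Both conditions in Theorem \ref{thm:mono} therefore reduce to $\alpha\gamma-1>\alpha/2$.
\end{proof}

For instance, let $a_j=(1+j)^{-\gamma}$ for $j\ge0$, with $\max\{1,1/\alpha\}<\gamma\le1/2+1/\alpha$. This filter is absolutely summable and invertible, and with Gaussian noise it gives an absolutely regular process. With S$\alpha$S noise the process is not even strongly mixing.

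\section{Conclusion and Future Research}
\label{sec:conclusion}

We have characterized absolute regularity for all discrete-time moving averages of i.i.d.\ S$\alpha$S noise with $0<\alpha<2$. The polynomial factor of the Gaussian theory survives. The smoothness index $1/2$ becomes $1/\alpha$, and the condition bears on the phase of the transfer function as well as on its modulus. Symmetric covariation plays two roles: it removes the need for an invertibility assumption, and it expresses the criterion for the monotone kernels (\ref{eq:mono}).

Several questions are not settled here. We have no exact criterion for strong mixing of a general moving average. Even under (\ref{eq:mono}), Theorem \ref{thm:mono} leaves open borderline cases such as $[X_0,X_t]_{\alpha,\alpha,0}\asymp t^{-\alpha/2}/\log t$. We do not claim that the rate (\ref{eq:rate}) is optimal. Finally, the dimension count in Theorem \ref{thm:recover} uses the fact that there is one noise variable per observation. Mixed moving averages and sampled continuous-time moving averages will need a different argument.

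\appendix
\section{Proofs of Statements}

\subsection{Proof of Lemma \ref{lem:linear}}
\begin{proof}
By (\ref{eq:density}), for all $L>0$,
\begin{equation}
\label{eq:trunc}
\Pp(|\eps_0|>L)\le CL^{-\alpha},\qquad\E\big[\eps_0^2\one_{\{|\eps_0|\le L\}}\big]\le CL^{2-\alpha}.
\end{equation}
Truncate $\eps_k$ and $\eps_k^*$ at the level $L_k=1/\|v_k\|_2$, with no truncation if $v_k=0$. Almost surely only finitely many terms of the series are changed. The truncated terms are independent and centered in $\ell^2$, with summable second moments. This proves the convergence.

For the bound, we may assume that $\Lambda$ is smaller than a constant depending on $\alpha$. Let $V=(V_{jk})_{|j|,|k|\le N}$, where $V_{jk}=(v_k)_j$, and restrict $\eps$ and $\eps^*$ to the same indices. Total variation is lower semicontinuous under weak convergence in $\R^\Z$. It is therefore enough to bound $\tv(\eps+V(\eps^*-\eps),\eps)$ uniformly in $N$. The Hilbert--Schmidt norm satisfies $\|V\|_{\mathrm{HS}}^2\le\Lambda\le1/4$. Expanding the logarithm, we get
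\begin{equation}
\label{eq:det}
-\log\det(\mathrm{Id}-V)\le\mathrm{tr}\,V+\Lambda .
\end{equation}

Let $\xi_k$ and $\xi_k^*$ be independent variables with the law of $\eps_k$ conditioned on $|\eps_k|\le L_k$. Put $q_k=\Pp(|\eps_k|>L_k)\le C\|v_k\|_2^\alpha\le1/2$. Replacing $(\eps,\eps^*)$ by $(\xi,\xi^*)$ costs at most $2\sum_kq_k\le C\Lambda$ in total variation.

Let $Y=\xi+V(\xi^*-\xi)$. Given $\xi^*$, this is an affine image of $\xi$. By a change of variables and the convexity of relative entropy, the relative entropy of $Y$ with respect to $\eps$ is at most
\begin{equation}
\label{eq:KL}
-\sum_j\log(1-q_j)-\log\det(\mathrm{Id}-V)+\sum_j\E\big[H(Y_j)-H(\xi_j)\big].
\end{equation}
Since $H''$ is bounded, $H(Y_j)-H(\xi_j)\le H'(\xi_j)(Y_j-\xi_j)+C(Y_j-\xi_j)^2$. Integration by parts gives $\E[\eps_0H'(\eps_0)]=1$. By independence, symmetry and the boundedness of $xH'(x)$,
$$
\E\big[H'(\xi_j)(Y_j-\xi_j)\big]=-V_{jj}\,\E\big[\xi_jH'(\xi_j)\big]\le-V_{jj}+Cq_j .
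$$
Moreover, by (\ref{eq:trunc}),
$$
\sum_j\E(Y_j-\xi_j)^2\le2\sum_{k:\,v_k\ne0}\|v_k\|_2^2\,\E\xi_k^2\le C\Lambda .
$$
The terms $-V_{jj}$ cancel the trace in (\ref{eq:det}), so (\ref{eq:KL}) is at most $C\Lambda$. Pinsker's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:jump}}
\begin{proof}
For $L\ge1$, let $p_L(x)=L^{-1}\int_L^{2L}p(x-s)\ud s$. For $|x|\le4L$ we have $p_L(x)\le1/L$ and $1/p(x)\le CL^{1+\alpha}$. For $|x|>4L$ we have $p_L(x)\le Cp(x)$, by (\ref{eq:density}). Hence $p_L\le C_0L^\alpha p$ everywhere, and $\int p_L^2/p\le C_0L^\alpha$.

The likelihood ratio of $\eps+Z$ with respect to $\eps$, evaluated at $\eps$, is
$$
\sum_{m\in K}\frac{L_m^{-\alpha}}{S}\,\frac{p_{L_m}(\eps_{-m})}{p(\eps_{-m})}.
$$
It has mean $1$, and its terms are independent. So its variance is at most $S^{-2}\sum_mL_m^{-2\alpha}C_0L_m^\alpha=C_0/S$. The claim follows from the Cauchy--Schwarz inequality.
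\end{proof}

\subsection{Proof of Lemma \ref{lem:test}}
\begin{proof}
Let $\Psi=\operatorname{arsinh}$, $p_1=\Pp(|\eps_0|\le1)$ and $\chi(x)=\one_{\{|x|\le1\}}-p_1$. We apply $\Psi$ and $\chi$ to vectors coordinatewise. Both $\Psi(\eps_0)$ and $\chi(\eps_0)$ are centered, with finite variance.

Let $\cG'$ be the span of the coordinatewise products of two elements of $\cG$, so that $\dim\cG'\le d^2$. Let $Q$ and $Q'$ be the orthogonal projections onto $\cG$ and $\cG'$. Then
$$
\E\|Q\Psi(\eps_I)\|_2^2\le d\,\E\Psi(\eps_0)^2,\qquad\E\|Q'\chi(\eps_I)\|_2^2\le d^2 .
$$
So there is $K_1=K_1(d,\delta)>0$ such that both norms are at most $K_1$ with probability at least $1-\delta/3$.

Put $\rho=10K_1/p_1$ and $I_0=\{j\in I:\|Qe_j\|_2>1/\rho\}$. Since $\sum_j\|Qe_j\|_2^2\le d$, we have $|I_0|\le d\rho^2$. So there is $K_2=K_2(d,\delta)$ such that, with probability at least $1-\delta/3$, $|\eps_j|\le K_2$ for all $j\in I_0$. Let $A$ be a compact subset, of probability at least $1-\delta$, of
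$$
\big\{y\in\R^I:\ \|Q\Psi(y)\|_2\le K_1,\ \ \|Q'\chi(y)\|_2\le K_1,\ \ |y_j|\le K_2\mbox{ for all }j\in I_0\big\}.
$$
Suppose that $y,y+su\in A$, where $u\in\cG$, $\|u\|_2=1$ and $s\ge\rho$. Then
\begin{equation}
\label{eq:score}
\sum_{j\in I}u_j\big(\Psi(y_j+su_j)-\Psi(y_j)\big)\le2K_1 ,
\end{equation}
and each term of this sum is nonnegative and nondecreasing in $s$.

Assume first that $\|u\|_\infty\le1/\rho$. Then the vector $(u_j^2)\in\cG'$ has norm at most $1/\rho$. Replace $s$ by $\rho$, and use $\Psi'\ge1/3$ on $[-2,2]$. The sum in (\ref{eq:score}) is then at least
$$
\frac\rho3\sum_ju_j^2\one_{\{|y_j|\le1\}}\ge\frac\rho3\Big(p_1-\frac{K_1}\rho\Big)=3K_1,
$$
which is a contradiction.

Hence $|u_j|>1/\rho$ for some $j$, and this $j$ belongs to $I_0$. Keeping only this term in (\ref{eq:score}), we get $\Psi(s/\rho-K_2)-\Psi(K_2)\le2K_1\rho$. Since $\Psi$ is unbounded, this bounds $s$ by a constant depending only on $d$, $\delta$ and $\alpha$.
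\end{proof}

\subsection{Proof of Lemma \ref{lem:besov}}
\begin{proof}
For $k\in\Z$, let $u_k=z^k\big((\Pi_{>-k}b)/b-\one_{\{k>0\}}\big)$. The hypothesis gives $\sum_k\|u_k\|_2^\alpha<+\infty$, and a direct computation gives
$$
\bar z\,u_{k+1}(z)-u_k(z)=\frac{b_{-k}}{b(z)}-\one_{\{k=0\}} .
$$
Define $U(z,\zeta)=\sum_ku_k(z)\zeta^{-k}\in L^2(\T^2)$. Comparing Fourier coefficients in $\zeta$, we find
\begin{equation}
\label{eq:kernel}
(\bar z\zeta-1)\,U(z,\zeta)=\frac{b(\zeta)}{b(z)}-1\qquad\mbox{a.e.}
\end{equation}
Choose $s$ with $\max\{1,\alpha\}<s<2$, and let $q>2$ be its conjugate exponent. The Hausdorff--Young inequality holds for functions with values in a Hilbert space, by the same interpolation as in the scalar case. Since $\sum_k\|u_k\|_2^s<+\infty$, it shows that $\zeta\mapsto\|U(\cdot,\zeta)\|_2$ belongs to $L^q(\T)$. By (\ref{eq:kernel}) and H\"older's inequality, for every arc $I$,
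\begin{equation}
\label{eq:osc}
\frac1{|I|^2}\iint_{I\times I}\Big|\frac{b(\zeta)}{b(z)}-1\Big|^2\le C\int_I\|U(\cdot,\zeta)\|_2^2\le C|I|^{1-2/q}.
\end{equation}

Let $g=\log|b|$, and for $x\in\R$ let $g^x=\min\{1,\max\{0,g-x\}\}$. Then
$$
|g^x(\zeta)-g^x(z)|\le\min\{1,|g(\zeta)-g(z)|\}\le2\Big|\frac{b(\zeta)}{b(z)}-1\Big| .
$$
By (\ref{eq:osc}), the mean oscillation of $g^x$ on every arc $I$ is at most $C|I|^{1/2-1/q}$. By the theorem of Campanato and Meyers \cite{Camp,Meyers}, such a bound implies that $g^x$ agrees a.e.\ with a H\"older function of exponent $1/2-1/q$, whose H\"older constant is bounded independently of $x$.

Thus there is $\ell>0$ such that every $g^x$ has essential oscillation less than $1$ on every arc of length $\ell$. On such an arc the essential oscillation of $g$ is at most $1$. Hence $g$ is essentially bounded, and so are $b$ and $1/b$.

The hypothesis now gives $\sum_m(\|\Pi_{>m}b\|_2^\alpha+\|\Pi_{\le-m}b\|_2^\alpha)<+\infty$, that is, $b\in\cB_\alpha$. In particular $b$ is continuous. Since $1/b$ is essentially bounded, $b$ has no zero.
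\end{proof}

\subsection{Proof of Lemma \ref{lem:renewal}}
\begin{proof}
The numbers $q_j=a_{j-1}-a_j$, $j\ge1$, form a probability distribution with $q_1>0$, and $(1-z)a(z)=1-q(z)$. Let $u(z)=1/(1-q(z))$. Then $u_t\in[0,1]$ is the probability that a renewal process with step distribution $q$, started at $0$, visits $t$.

Let $U_N=\sum_{t<N}u_t$ be the expected number of renewals in $[0,N)$. This sequence is nondecreasing, subadditive and unbounded. Since $u(z)a(z)=1/(1-z)$, summing the first $N$ coefficients gives $N\le U_N\sum_{j<N}a_j$.

As $1/a(z)=(1-z)u(z)$, we have
$$
\varphi_m(t)=a_mu_t-\sum_{s=1}^tq_{s+m}u_{t-s},\qquad\sum_{t=0}^{N-1}\varphi_m(t)=\sum_{s=0}^{N-1}u_{N-1-s}\,a_{s+m}.
$$
Since $\sum_{s\ge1}q_{s+m}=a_m$, all the stated inequalities for $\varphi_m$ follow.

It remains to prove that $\varphi_m\in\ell^2$. For $|z|<1$ we have $|1-z|^2\le2\,\mathrm{Re}(1-z)\le(2/q_1)\,\mathrm{Re}(1-q(z))$. Therefore $|1/a(z)|^2\le(2/q_1)\,\mathrm{Re}\,u(z)$. Averaging over circles centered at $0$ gives $\sum_jc_j^2\le2/q_1$. Finally, $\varphi_m(t)=-\sum_{i=0}^{m-1}a_ic_{t+m-i}$, because $(c*a)_{t+m}=0$.
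\end{proof}

\end{document}
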